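# The Computational Price of Classifier Invariance in Learning from Positive-Unlabeled Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classifier invariant method for positive (P) and unlabeled (U) data labels the examples once, gives them non-negative weights, and leaves training to a standard learner. We determine when this can be done efficiently. We require that, for every distribution with a known class prior and every regularizer, training on the weighted data be ε-optimal for the fully supervised objective, and that the method take time polynomial in the dimension and 1/ε. Let ℓ be a Lipschitz margin loss. Let the hypothesis class be bounded and closed under negation, contain the constants, and have polynomially bounded Rademacher complexity. We prove, unconditionally, that such a method exists if and only if ℓ(z)+ℓ(−z) is constant on the range of the class, or the functions ℓ(h)−ℓ(−h) are agnostically learnable in polynomial time. For ℓ₁-bounded linear classifiers, assuming that noisy sparse parities are hard to learn, exactly two families of losses qualify at every norm bound: the symmetric losses, and those with a linear odd part. Maximum mean discrepancy matching handles the second family. For the hinge loss, a method serving only linear SVMs with per-feature ridge penalties would learn DNF formulas in polynomial time, although each such SVM can be trained efficiently from PU data directly.**

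***Index Terms*—pu learning, model agnostic, non-negative weights, agnostic learning**

## I. Introduction

Methods for learning from positive and unlabeled data (PU learning) fall into two categories. Those in the first change the data: they assign labels and weights, after which any supervised learner can be run [1], [2]. Those in the second change the learner, usually by giving it an unbiased estimate of the risk [3], [4], [5]. That estimate puts negative weights on some examples, so it is not a dataset in the ordinary sense.

Dhurandhar and Gurumoorthy [1] argued for the first category, since its output is computed once and reused across classifiers. Their algorithm, MAPUL, matches U to P in maximum mean discrepancy (MMD) using non-negative weights. They bound the quality of the match and the Rademacher complexity of the weighted loss. These bounds do not say whether a classifier trained on the output is good for the true labels. The question behind their work therefore remains: *can a one-time labeling and weighting do everything that a modified learner can do?*

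We answer this question for regularized risk minimization with margin losses. Our lower bounds apply to every polynomial-time rule for selecting, relabeling and weighting examples, even one that knows the prior, the loss and the hypothesis class.

### A. Consequences of our framework

(i) **A complete characterization.** For Lipschitz losses and the classes admitted in Section II, efficient classifier invariance is possible exactly when the even part of the loss is constant, or its odd part composed with the class is agnostically learnable (Theorem III.3).

(ii) **Two known conditions are the only ones.** Du Plessis, Niu and Sugiyama singled out symmetric losses [3] and losses with a linear odd part [4]. Under the sparse parity hypothesis, no other Lipschitz loss admits an efficient invariant method for ℓ₁-bounded linear classifiers of every radius (Theorem III.5).

(iii) **The two categories differ in power**, unless DNF formulas are learnable in polynomial time. The separating learners are ordinary linear SVMs with rescaled features (Theorem III.7).

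(iv) **Synthetic examples do not help.** If one-way functions also exist, (ii) holds for methods that may fabricate data (Theorem III.8).

The main tool concerns two distributions $Q_+$ and $Q_-$. Weighting their samples by $+1/n$ and $-1/n$ estimates $Q_+-Q_-$ without bias and has total absolute weight 2. We prove that efficiently lowering this total to any constant below 2, while staying nearly unbiased on a class of functions and on the constants, is as hard as agnostically learning that class (Theorem III.1).

## II. Problem Definition

We write $Qf=\int f\,dQ$. Inputs lie in a set $X_d$ with size parameter $d$, and labels lie in $\{\pm1\}$. The prior $\pi\in(0,1)$ is a fixed, known rational number. The class-conditional distributions $p_+,p_-$ are arbitrary, and $p=\pi p_++(1-\pi)p_-$. As usual, running times may also depend polynomially on the bit length of an input.

The loss $\ell:\mathbb R\to[0,\infty)$ is 1-Lipschitz, and $R(h)=\mathbb E\,\ell(yh(x))$. A hypothesis class $H=(H_d)$ is *admissible* if:

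- its functions take values in a fixed bounded set $V=-V$;
- it is closed under negation and contains all constants with values in $V$;
- its Rademacher complexity on $n$ points is at most $\mathrm{poly}(d)/\sqrt n$.

Our main example, with $X_d=[-1,1]^d$, $V=[-B,B]$ and fixed $B\ge1$, is
$$\mathrm{Lin}_B=\{x\mapsto\beta\cdot x+\beta_0:\ \|\beta\|_1+|\beta_0|\le B\}.$$

A *preprocessor* is a randomized algorithm that runs in time $\mathrm{poly}(d,1/\epsilon)$. It receives $\epsilon$, a sample P of $n=\mathrm{poly}(d,1/\epsilon)$ points from $p_+$, and an independent sample U of $n$ points from $p$. For each of these points $x_1,\dots,x_{2n}$ it returns weights $w_i^+,w_i^-\ge0$ for the two labels. The weights need not be normalized. A downstream learner sees
$$R_w(h)=\sum_i w_i^+\ell(h(x_i))+w_i^-\ell(-h(x_i)).$$
Hard labels, soft labels and subset selection are all special cases.

**Definition 1.** A preprocessor is *classifier invariant* for $(\ell,H)$ if the following holds for all $p_+,p_-$ and every regularizer $r:H_d\to\mathbb R\cup\{\infty\}$ that is bounded below and somewhere finite. With probability at least $1-\epsilon$, every minimizer $\hat h$ of $R_w+r$ satisfies
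$$R(\hat h)+r(\hat h)\le\inf_{H_d}(R+r)+\epsilon .$$

The preprocessor is not told $r$. The unbiased risk estimator of the second category meets this guarantee for every admissible class, so the only obstacle is the sign of the weights. We supply the prior because $p_+$ and $p$ do not determine $R$ without it. Our lower bounds hold all the more for prior-free methods.

**Definition 2.** A class $F$ with $b=\sup_{f,x}|f(x)|<\infty$ is *agnostically learnable* if some algorithm does the following in time $\mathrm{poly}(d,1/\gamma,\log(1/\delta))$. Given examples from any distribution on $X_d\times\{\pm1\}$, it returns an efficiently evaluable $g:X_d\to[-b,b]$ such that, with probability at least $1-\delta$,
$$\mathbb E[yg(x)]\ge\sup_{f\in F}\mathbb E[yf(x)]-\gamma .$$

## III. Methodology

### A. Framework

Split the loss into its even and odd parts,
$$\ell_e(z)=\tfrac12(\ell(z)+\ell(-z)),\qquad \ell_o(z)=\tfrac12(\ell(z)-\ell(-z)).$$
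Then
$$R(h)=p(\ell_e\circ h)+(2\pi p_+-p)(\ell_o\circ h),\tag{1}$$
$$R_w(h)=\sum_i(w_i^++w_i^-)\,\ell_e(h(x_i))+\sum_i(w_i^+-w_i^-)\,\ell_o(h(x_i)).\tag{2}$$

The obvious way to match the odd term of (1) uses total weight $1+2\pi$. A non-constant even part forces the total weight to be close to 1. The next two notions make this conflict precise.

A preprocessor is *risk preserving* if, for all $p_+,p_-$ and each fixed pair $h,h'\in H_d$, with probability at least $1-\epsilon$,
$$|R_w(h)-R_w(h')-R(h)+R(h')|\le\epsilon .$$

**Definition 3.** Fix $\kappa\in(0,1)$. A *$\kappa$-balancer* for $F$ is a randomized algorithm that runs in time $\mathrm{poly}(d,1/\epsilon)$. It receives two blocks of $n$ points and always returns real numbers $s_1,\dots,s_{2n}$ with $\sum_i|s_i|\le2-\kappa$. If the blocks are independent samples from distributions with $(1+\kappa)^{-1}Q_-\le Q_+\le(1+\kappa)Q_-$, then
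$$\Big|\mathbb E\sum_i s_if(x_i)-(Q_+f-Q_-f)\Big|\le\epsilon\quad\text{for every } f\in F\cup\{1\}.\tag{3}$$

With 2 in place of $2-\kappa$, the weights $\pm1/n$ satisfy (3) for every class.

### B. Algorithmic Description

A balancer outputs no hypothesis, and its weights need not correlate with the labels in any useful way. Algorithm 1 nevertheless builds a learner from it.

Consider a labeled example $(x,z)$ and a cell $C\subseteq X_d$ of positive probability. Put $q_z=\Pr(z\mid C)$, and let $Q_z$ be the law of $x$ given $C$ and $z$. Run the balancer on samples from $Q_+$ and $Q_-$, and define
$$A_z(x)=\sum_{i\in\text{block }z}\mathbb E[s_i\mid x_i=x],\qquad \alpha_z=Q_zA_z,\qquad \alpha=\tfrac12(\alpha_+-\alpha_-),$$
$$\varphi(x,z)=\frac{2q_{-z}\,(A_z(x)-\alpha_z)}{1-\alpha}\qquad(x\in C).\tag{4}$$

The bound on the total weight gives $1-\alpha\ge\kappa/2$. We will see that $\varphi$ has mean zero given the cell and the label, yet its correlation with each $f\in F$ is nearly $\mathrm{Cov}(z,f\mid C)$.

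We add up such functions over many rounds, taking the cells to be level sets of the running sum. The sum is then almost a martingale and grows like $\sqrt T$ in $T$ rounds. Its correlation with $f$ would grow linearly unless the cells already explained the correlation between $f$ and the label.

---

**Algorithm 1** Agnostic learning from a $\kappa$-balancer

**Input:** accuracy $\gamma\in(0,1)$ and access to labeled examples.

1. Set $\rho=\kappa/6$ and $\epsilon=\kappa\rho\gamma/8$. Let $n$ be the balancer's block size at accuracy $\epsilon$. Set $K=16n/\kappa$, $T=\lceil(16K/(\rho\gamma))^2\rceil$ and $S_0\equiv0$.
2. **For** $t=0,\dots,T-1$:
   - Let $\Pi_t$ partition $X_d$ by the pair $(\lfloor S_t(x,+1)/K\rfloor,\lfloor S_t(x,-1)/K\rfloor)$.
   - Draw fresh examples. Replace each label $y$ by $z=y\xi$, where $\xi$ is an independent sign with mean $\rho$.
   - In each cell of $\Pi_t$, estimate (4) by repeated runs of the balancer (Appendix A). Call the result $\hat\varphi_t$.
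   - Set $S_{t+1}=S_t+\hat\varphi_t$.
3. **Return** a $\pm1$-valued function with least error on a fresh sample, among those constant on the cells of some $\Pi_t$.

---

### C. Theoretical Guarantees

All proofs are in the Appendix.

**Theorem III.1.** *If a uniformly bounded class $F$ has a $\kappa$-balancer for some constant $\kappa\in(0,1)$, then $F$ is agnostically learnable.*

**Lemma III.2.** *Let $H$ be admissible. A classifier invariant preprocessor yields a risk preserving one. If $\ell_e$ is not constant on $V$ and $\ell_o$ is not zero on $V$, then a risk preserving preprocessor yields a $\kappa$-balancer for $\ell_o\circ H$, with $\kappa=\min(\pi,1-\pi)$.*

These lead to the main result.

**Theorem III.3.** *Fix $\pi\in(0,1)$, a 1-Lipschitz loss $\ell$ and an admissible class $H$. A classifier invariant preprocessor for $(\ell,H)$ exists if and only if at least one of the following holds:*

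*(a) $\ell_e$ is constant on $V$;*

*(b) $\ell_o\circ H=\{\ell_o\circ h:h\in H\}$ is agnostically learnable.*

*In either case the guarantee can be met for all regularizers simultaneously.*

When $\ell_o$ is linear, it suffices to match kernel means as in [1], with two changes. The weights are capped, and the unused weight of each example goes to the negative label. The next statement combines known ideas [13], [14].

**Proposition III.4.** *Let $\phi$ be a feature map into a Hilbert space with $\|\phi(x)\|\le1$. Write $\mathrm U=\{u_j\}$ and $\mathrm P=\{x_j^+\}$. Let $a\in[0,1]^n$ minimize, to within $\tau$,*
$$\Psi(a)=\Big\|\frac1n\sum_j a_j\phi(u_j)-\frac\pi n\sum_j\phi(x_j^+)\Big\|.$$
*Give $u_j$ weight $a_j/n$ as a positive and $(1-a_j)/n$ as a negative. Let $\hat R$ be the empirical risk of U under its true labels. With probability at least $1-\delta$, for all $h=\langle\beta,\phi\rangle$ and all 1-Lipschitz losses with linear odd part,*
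$$|R_w(h)-\hat R(h)|\le\|\beta\|\Big(2\tau+O\big(\sqrt{\log(2/\delta)/n}\big)\Big).$$

To show that no further losses are tractable, we use a standard hypothesis. The best known algorithms for the problem in it take time $d^{\Omega(k)}$ (see [15]).

**Sparse parity hypothesis.** Let $x$ be uniform on $\{\pm1\}^d$. Let $y$ be $\prod_{j\in S}x_j$, flipped independently with probability $1/10$, where $|S|=k$. There is no constant $C$ such that, for every $k$, some algorithm finds $S$ from examples with probability $2/3$ in time $O_k(d^C)$.

**Theorem III.5.** *Assume the sparse parity hypothesis, and let $\ell$ be 1-Lipschitz. Classifier invariant preprocessors for $(\ell,\mathrm{Lin}_B)$ exist for every $B\ge1$ if and only if $\ell(z)+\ell(-z)$ is constant or $\ell(z)-\ell(-z)$ is linear.*

The ramp and sigmoid losses meet the first condition. The logistic and double hinge losses meet the second. The hinge loss meets neither.

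Definition 1 allows arbitrary regularizers, but for convex losses very ordinary ones are already hard to serve. A *ridge learner* minimizes
$$R_w(\beta)+\sum_j\lambda_j\beta_j^2,\qquad\lambda_j\in[\epsilon,1/\epsilon],$$
over the predictors $x\mapsto\beta\cdot x$ on $[-1,1]^d$, with $\beta\in\mathbb R^d$. This is standard $\ell_2$ regularization after rescaling the features. A preprocessor *serves ridge learners* if it meets the guarantee of Definition 1 for each of these objectives.

**Lemma III.6.** *Let $\ell$ be convex and 1-Lipschitz, with a negative right derivative at 0. A preprocessor that serves ridge learners yields a risk preserving preprocessor for $(\ell,\mathrm{Lin}_B)$, for every $B\ge1$.*

**Theorem III.7.** *Let $\ell$ be as in Lemma III.6.*

*(i) Under the sparse parity hypothesis, a preprocessor serving ridge learners exists if and only if $\ell_o$ is linear.*

*(ii) For the hinge loss, such a preprocessor implies that polynomial-size DNF formulas are PAC learnable in polynomial time under every distribution. In contrast, each single ridge objective for the hinge loss can be minimized to within $\epsilon$ from PU data, with probability $1-\epsilon$, in time $\mathrm{poly}(d,1/\epsilon)$.*

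Call a preprocessor *generative* if it may place its weights on arbitrary labeled points of $[-1,1]^d$.

**Theorem III.8.** *Assume the sparse parity hypothesis and the existence of one-way functions secure against polynomial-size circuits. Then Theorem III.5 also holds for generative preprocessors.*

Finally, the characterization extends to the two-sample model of class-conditional label noise, which includes the censoring PU setting.

**Corollary III.9.** *Suppose the two input samples come from $\theta_1p_++(1-\theta_1)p_-$ and $\theta_2p_++(1-\theta_2)p_-$. Let the proportions be fixed, known and rational, with $\theta_2\le\pi\le\theta_1$, $\theta_2<\theta_1$ and $(\theta_1,\theta_2)\ne(1,0)$. Then Theorem III.3 holds unchanged.*

## IV. Time Complexity

In case (a) of Theorem III.3 the weights can be written down in linear time. In case (b) the preprocessor makes $O(1/\epsilon^2)$ calls to the agnostic learner. Proposition III.4 solves one convex quadratic program with box constraints.

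Algorithm 1 has $O(n^2/\gamma^2)$ rounds. It uses the balancer only as a black box, a number of times polynomial in $n$ and $1/\gamma$. The hardness in Theorem III.5 therefore appears already at constant accuracy. Under the sparse parity hypothesis, each loss outside the two families has a radius $B$ with the following property: for every $C$, there is an $\epsilon>0$, independent of $d$, at which time $O(d^C)$ is impossible.

## V. Related Work and Discussion

Unbiased risk estimation for noisy labels and PU data is developed in [6], [3], [4], [5]. Case (a) of Theorem III.3 is the cost-sensitive reduction of [3]. The even and odd decomposition, and the sufficiency of a mean vector when the odd part is linear, appear in [4], [13]. These works study particular estimators, whereas the necessity statements here range over all efficient preprocessors. Non-negative importance weights for noisy labels are constructed in [21] from estimates of the posterior. Weights that fool a class of tests are obtained from an agnostic learner in [22].

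The sufficiency of case (b) uses the boosting argument behind multiaccuracy [9], [10]. The relevance of the odd part of the loss to such tests is known from [23].

The closest result to Theorem III.1 is the recent theorem of Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala [7], which follows [8]. They prove that learning a multiaccurate predictor is polynomially equivalent to agnostic learning, for every feature distribution. That theorem concerns a predictor that imitates the labels on an unchanged feature distribution. A preprocessor has more freedom. It can keep the noisy labels, alter the feature distribution, and concentrate its weight on a few examples. This freedom matters: in case (a) it gives classifier invariance without any learning, even for classes that are hard to learn. Theorem III.1 shows that the advantage disappears as soon as the total weight is bounded away from the trivial value. Unlike the theorem of [7], it is stated only in the distribution-free setting.

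Several proof devices are borrowed. Branching on a running sum comes from martingale boosting [11]. Planting a test point in an algorithm's input is used in [12]. Sparse parities are used to prove hardness for single neurons in [17]. Forcing synthetic records to be real by means of signatures and local checks is due to Ullman and Vadhan [18].

The lower bounds concern worst-case distributions and the training objective. They do not rule out good misclassification rates on benign data, such as those reported in [1]. They do show that a general guarantee for a model agnostic method must depend on the loss. We leave open the corresponding characterization for a fixed feature distribution, and for losses that treat the two classes differently.

## Appendix

### A. Proof of Theorem III.1

Rescale so that $|f|\le1$ for all $f\in F$. For every function $g$ we have $\mathbb E[zg(x)]=\rho\,\mathbb E[yg(x)]$.

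*Step 1: one cell.* Given $x$, each value of $z$ has probability in $[(1-\rho)/2,(1+\rho)/2]$. Hence both ratios $dQ_+/dQ_-$ and $dQ_-/dQ_+$ are at most $((1+\rho)/(1-\rho))^2\le1+\kappa$, and (3) applies in every cell.

We have $|A_z|\le2n$, $|\alpha_z|\le2$ and $1-\alpha\ge\kappa/2$. Therefore
$$|\varphi|\le K,\qquad\mathbb E[\varphi\mid C,z]=0.\tag{5}$$

Fix $f\in F$ and put $\Delta=Q_+f-Q_-f$. Since $\mathbb E\sum_is_if(x_i)=\sum_zQ_z(A_zf)$, condition (3) gives
$$\Big|\sum_zQ_z(A_zf)-\Delta\Big|\le\epsilon,\qquad|\alpha_++\alpha_-|\le\epsilon,$$
the second bound coming from the constant function. Also,
$$\sum_z\alpha_zQ_zf=\alpha\Delta+\tfrac12(\alpha_++\alpha_-)(Q_+f+Q_-f).$$
Thus $\sum_zQ_z((A_z-\alpha_z)f)$ is within $2\epsilon$ of $(1-\alpha)\Delta$. Multiply by $2q_+q_-/(1-\alpha)\le1/\kappa$ and use $\mathrm{Cov}(z,f\mid C)=2q_+q_-\Delta$. This gives
$$\big|\mathbb E[\varphi f\mid C]-\mathrm{Cov}(z,f\mid C)\big|\le2\epsilon/\kappa.\tag{6}$$

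*Step 2: estimation.* Draw $N$ fresh examples in round $t$. In each cell, use the first $m$ examples to estimate $q_\pm$. Use the next $mn$ examples of each label to make $m$ independent runs of the balancer, and store their inputs and random coins.

Estimate $\alpha_z$ by the average over the runs of $\sum_{i\in\text{block }z}s_i$. Estimate $A_z(x)$ by the same average, except that each $s_i$ is recomputed with the $i$-th input replaced by $x$. Substituting these estimates in (4) defines $\hat\varphi_t$. In cells with too few examples, set $\hat\varphi_t=0$.

The weight bound holds on every input, so the estimated denominator is at least $\kappa/2$ and $|\hat\varphi_t|\le K$. Hence $|S_t|\le KT$, and $\Pi_t$ has at most $J=(2T+1)^2$ cells.

Let $\varphi_t$ be the exact function (4) for $\Pi_t$. With an unlimited supply of examples, the estimates of $A_z(x)$, $\alpha_z$ and $q_z$ are unbiased. Their standard deviations are at most $2n/\sqrt m$, $2/\sqrt m$ and $1/\sqrt m$. The expected error in (4) at each $(x,z)$ is then $O(n/(\kappa^2\sqrt m))$.

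For any $\eta>0$, the cells of probability below $\eta/J$ have total probability at most $\eta$. If $N=\mathrm{poly}(mnJ/\eta)$, each other cell receives enough examples with probability at least $1-\eta$. So, conditionally on the earlier rounds,
$$\mathbb E\|\hat\varphi_t-\varphi_t\|_{L^1}\le O\big(n/(\kappa^2\sqrt m)\big)+2K\eta.$$
Polynomial choices of $m$ and $1/\eta$ make this at most $1/(10T^2)$. By Markov's inequality and a union bound, with probability at least $0.9$,
$$\|\hat\varphi_t-\varphi_t\|_{L^1}\le1/T\quad\text{for all }t.\tag{7}$$
Fix such an outcome. All expectations below are over a new example $(x,z)$.

*Step 3: the sum stays small.* The function $K\lfloor S_t/K\rfloor$ depends only on $z$ and the cell of $x$. By (5) it is orthogonal to $\varphi_t$. It differs from $S_t$ by less than $K$, so $\mathbb E[S_t\varphi_t]\le K^2$. By (7),
$$\mathbb E[S_t\hat\varphi_t]\le K^2+KT/T\le2K^2.$$
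Therefore $\mathbb ES_{t+1}^2\le\mathbb ES_t^2+5K^2$, and $\mathbb E[S_Tf]\le K\sqrt{5T}$ for every $f\in F$.

*Step 4: some partition predicts the label.* Put $c_t=\mathbb E\,\mathrm{Cov}(z,f\mid\Pi_t)$. By (6) and (7),
$$\mathbb E[S_Tf]\ge\sum_t(c_t-2\epsilon/\kappa-1/T).$$
Together with Step 3, this gives
$$\frac1T\sum_tc_t\le K\sqrt{5/T}+\frac{2\epsilon}\kappa+\frac1T\le\frac{\rho\gamma}2.$$
For each $t$,
$$\mathbb E[zf]=c_t+\mathbb E\big[\mathbb E(z\mid\Pi_t)\,\mathbb E(f\mid\Pi_t)\big]\le c_t+\mathbb E|\mathbb E(z\mid\Pi_t)|.$$
Average over $t$, divide by $\rho$, and take the supremum over $f$:
$$\max_t\mathbb E|\mathbb E(y\mid\Pi_t)|\ge\sup_{f\in F}\mathbb E[yf]-\gamma/2.$$

The left side is the best correlation among the at most $T2^J$ functions considered in the last step of Algorithm 1. Empirical risk minimization over them amounts to a majority vote in each cell, for each $t$. With $O(J/\gamma^2)$ examples it loses at most $\gamma/2$, with probability $0.9$.

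Evaluating $S_t$ at a point takes at most $2mnT$ calls to the balancer, so the algorithm and its output run in polynomial time. Repetition and validation raise the confidence to $1-\delta$. □

### B. Proof of Lemma III.2

Given $h\ne h'$, set $r(h)=2\epsilon-R(h)$, $r(h')=-R(h')$, and $r=\infty$ elsewhere. Then $h$ is not $\epsilon$-optimal. With probability at least $1-\epsilon$ it is therefore not a minimizer of $R_w+r$, that is,
$$R_w(h)-R_w(h')>R(h)-R(h')-2\epsilon.$$
Exchanging $h$ and $h'$ and halving $\epsilon$ gives risk preservation.

For the second claim, let $Q_\pm$ be as in Definition 3. Since $\pi(1+\kappa)\le1$, the choice
$$p_+=Q_+,\qquad p_-=(Q_--\pi Q_+)/(1-\pi)$$
is a valid PU instance with $p=Q_-$. Run the preprocessor on it, and let $M=\sum_i(w_i^++w_i^-)$.

Choose $u,v\in V$ with $\ell_e(u)\ne\ell_e(v)$. Add the guarantees for the pairs of constant hypotheses $(u,v)$ and $(-u,-v)$. By (1) and (2), with probability at least $1-2\epsilon$,
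$$|M-1|\,|\ell_e(u)-\ell_e(v)|\le\epsilon.\tag{8}$$
For small $\epsilon$ this implies $M\le1+\kappa$. Put $s_i'=w_i^+-w_i^-$ if $M\le1+\kappa$, and $s_i'=0$ otherwise.

The guarantee for the pair $(h,-h)$ now shows that, with probability at least $1-3\epsilon$,
$$\Big|\sum_is_i'\ell_o(h(x_i))-(2\pi Q_+-Q_-)(\ell_o\circ h)\Big|\le\epsilon/2.$$
The left side is always bounded by a constant, so its expectation is $O(\epsilon)$.

Let $s_i=s_i'+(1-2\pi)/n$ on the first block and $s_i=s_i'$ on the second. Then
$$\sum_i|s_i|\le1+\kappa+|1-2\pi|=2-\kappa,$$
and (3) holds with error $O(\epsilon)$ for $f=\ell_o\circ h$. It also holds for $f=1$, because $\ell_o\circ H$ contains a nonzero constant. Rescaling $\epsilon$ completes the proof. □

### C. Proof of Theorem III.3

*Necessity.* Suppose (a) fails. If $\ell_o$ is zero on $V$, then (b) is trivial. Otherwise apply Lemma III.2 and Theorem III.1.

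*Sufficiency.* It is enough to achieve $\sup_h|R_w(h)-R(h)-c|\le\epsilon/2$, for some constant $c$, with probability $1-\epsilon$. We use a standard fact [20, Ch. 26]. Empirical averages of 1-Lipschitz functions of $h(x)$, which may also depend on $x$, converge uniformly over an admissible class at rate $\mathrm{poly}(d)\sqrt{\log(2/\delta)/n}$.

In case (a), label P positive with weights $2\pi/n$, and label U negative with weights $1/n$. The even terms of (1) and (2) do not depend on $h$, and the odd terms converge uniformly.

In case (b), write $F=\ell_o\circ H$ and $b=\sup_V|\ell_o|$. The case $b=0$ is trivial. Let $\eta(x)=\mathbb E[y\mid x]$. For $g:X_d\to[-1,1]$, define
$$\Lambda(\psi)=p((\eta-g)\psi)=2\pi p_+\psi-p((1+g)\psi).$$

We can sample labeled examples whose correlation with every $\psi$ is $\Lambda(\psi)/4$. With probability $1/2$, draw $x\sim p_+$ and a label with mean $\pi$. Otherwise draw $x\sim p$ and a label with mean $-(1+g(x))/2$. The agnostic learner therefore finds $\psi:X_d\to[-1,1]$ with
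$$\Lambda(\psi)\ge\sup_{f\in F}\Lambda(f/b)-\gamma.$$

Start from $g=0$. Find such a $\psi$ and estimate $\Lambda(\psi)$ to within $\gamma$. If the estimate is at least $2\gamma$, replace $g$ by $g+\gamma\psi$ clipped to $[-1,1]$, and repeat.

Each update lowers $p((\eta-g)^2)$ by at least $2\gamma^2-\gamma^2$, so there are at most $1/\gamma^2$ updates. On stopping, $|\Lambda(f)|\le4\gamma b$ for all $f\in F$, because $F=-F$. A union bound covers the failure probabilities of the calls and estimates.

Finally, give each of $n'$ fresh unlabeled points the weights $w^\pm=(1\pm g(x))/(2n')$, and give all other points weight zero. Then $R_w(h)$ converges uniformly to $R(h)-\Lambda(\ell_o\circ h)$. Take $\gamma=\epsilon/(16b)$ and $n'$ polynomially large. □

### D. Proof of Proposition III.4

Let $a_j^*$ indicate that $u_j$ is truly positive. Both averages in $\Psi(a^*)$ have mean $\pi p_+\phi$. A second moment bound and McDiarmid's inequality give $\Psi(a^*)=O(\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$. Hence
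$$\Big\|\frac1n\sum_j(a_j-a_j^*)\phi(u_j)\Big\|\le\Psi(a)+\Psi(a^*)\le2\Psi(a^*)+\tau.$$
If $\ell_o(z)=cz$, then $|c|\le1$. The even terms of $R_w$ and $\hat R$ coincide, so
$$R_w(h)-\hat R(h)=2c\,\Big\langle\beta,\frac1n\sum_j(a_j-a_j^*)\phi(u_j)\Big\rangle.$$
The Cauchy–Schwarz inequality finishes the proof. □

### E. Proof of Theorem III.5

If $\ell_e$ is constant, use Theorem III.3(a). If $\ell_o$ is linear, use Proposition III.4 with $\phi(x)=(x,1)/\sqrt{d+1}$, together with uniform convergence of $\hat R$.

Suppose neither holds. A function that is a polynomial on every $[-B,B]$ is a polynomial on $\mathbb R$, and an odd Lipschitz polynomial is linear. So we can fix $B$ such that, on $[-B,B]$, $\ell_e$ is not constant and $\ell_o$ is not a polynomial. By Theorem III.3, a preprocessor makes $\ell_o\circ\mathrm{Lin}_B$ agnostically learnable. We show that this contradicts the hypothesis, even if inputs are restricted to $\{\pm1\}^d$.

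Fix $k\ge1$. A continuous function whose $k$-th differences all vanish on an interval is a polynomial there, as mollification shows. So there are $\beta_0$ and $\zeta>0$ with $|\beta_0|+k\zeta\le B$ and
$$c_k=2^{-k}\sum_{i=0}^k(-1)^i\binom ki\ell_o(\beta_0+(k-2i)\zeta)\ne0.$$

The function $h(x)=\beta_0+\zeta\sum_{j\in S}x_j$ belongs to $\mathrm{Lin}_B$. Its image $\ell_o\circ h$ has correlation $0.8c_k$ with the noisy parity on $S$. Since the class is closed under negation, the best correlation is at least $0.8|c_k|$.

Run the learner with $\gamma=|c_k|/4$ and validate its output. This distinguishes the noisy parity from independent uniform labels in time $O_k(d^C)$, where $C$ does not depend on $k$.

Replacing $x_j$ by a fresh bit makes the labels independent and uniform if $j\in S$, and leaves the distribution unchanged otherwise. So $d$ such tests, each with error probability $1/(3d)$, recover $S$ in time $O_k(d^{C+2})$. □

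### F. Proof of Lemma III.6

*Step 1: an auxiliary distribution.* Let $D=2(d+1)$ and $h_\beta(x)=\beta\cdot(x,1,-x,-1)$ for $\beta\in\mathbb R^D$. Choose rational $a,c\in(0,1]$ such that all subgradients of $\ell$ on $(0,a]$ are at most $-c$. Put $\omega=a/(4B)$ and $\theta=c\omega/4$.

With probability $\theta$, replace an example $(x,y)$ by $((x,1,-x,-1),y)$. Otherwise replace it by the *anchor* $(y\omega\mathbf 1,y)$. The prior is unchanged, and PU samples from the new distribution can be simulated from the original ones. Its risk is
$$\tilde R(\beta)=\theta R(h_\beta)+(1-\theta)\,\ell\Big(\omega\sum_j\beta_j\Big).$$
Run the given preprocessor on the new samples at accuracy $\epsilon_0$. Let $\tilde R_w$ be the resulting weighted risk, which is convex.

*Step 2: every point of a region is a ridge solution.* Let
$$W=\Big\{\beta:\ \min_j\beta_j\ge\tfrac1{2D},\ \sum_j\beta_j\le4B\Big\}.$$
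For $\beta\in W$, fix a subgradient $g(\beta)$ of $\tilde R$. Its entries lie between $-1$ and $\theta-(1-\theta)c\omega\le-c\omega/2$. So $\beta$ minimizes the true ridge objective with penalties
$$\lambda_j=-g_j(\beta)/(2\beta_j)\in[c\omega/(16B),\,D].$$

For $\epsilon_0\le\min(c\omega/(16B),1/D)$ the guarantee applies to these penalties. Let $\hat\beta$ minimize the corresponding weighted objective. By strong convexity, $\|\hat\beta-\beta\|^2\le\epsilon_0/\min_j\lambda_j$ with probability at least $1-\epsilon_0$. Moreover, $\hat g=(-2\lambda_j\hat\beta_j)_j$ is a subgradient of $\tilde R_w$ at $\hat\beta$.

Thus, for any $\tau>0$, a choice $\epsilon_0=\mathrm{poly}(\tau/D)$ ensures the following for each fixed $\beta\in W$, with probability at least $1-\tau$:
$$\exists\,\hat\beta,\ \hat g\in\partial\tilde R_w(\hat\beta):\qquad\|\hat\beta-\beta\|\le\tau,\quad\|\hat g-g(\beta)\|\le\tau.\tag{9}$$

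*Step 3: approximate supporting hyperplanes.* Let $W_0=\{\beta:\min_j\beta_j\ge1/D,\ \sum_j\beta_j=2B\}$. Put $\sigma=1/(2D)$ and take $\tau\le\sigma/(2\sqrt D)$. Fix $\beta\in W_0$, and suppose (9) holds at $\beta$ and at the $2D$ points $\beta\pm\sigma e_j\in W$. In each case $\|\hat g\|\le2\sqrt D$.

Let $G\in\partial\tilde R_w(\beta)$. Choose $j$ and the sign with $\pm G_j=\|G\|_\infty$, and take $(\hat\beta,\hat g)$ from (9) at $\beta\pm\sigma e_j$. Monotonicity of subgradients gives
$$\frac{\sigma\|G\|}{2\sqrt D}\le\sigma\|G\|_\infty-\tau\|G\|\le\langle G,\hat\beta-\beta\rangle\le\langle\hat g,\hat\beta-\beta\rangle\le4\sigma\sqrt D.$$
Hence $\|G\|\le8D$.

Now take $(\hat\beta,\hat g)$ from (9) at $\beta$ itself. For any $\beta'\in W_0$ we have $\|\beta'-\beta\|_1\le4B$, and so
$$\begin{aligned}\tilde R_w(\beta')&\ge\tilde R_w(\beta)+\langle G,\hat\beta-\beta\rangle+\langle\hat g,\beta'-\hat\beta\rangle\\&\ge\tilde R_w(\beta)+\langle g(\beta),\beta'-\beta\rangle-14BD\tau.\end{aligned}\tag{10}$$

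*Step 4: integration.* Fix $\beta,\beta'\in W_0$, divide the segment between them into $N$ equal parts, and sum (10) along it. The linear terms form a left Riemann sum of a monotone subderivative of $t\mapsto\tilde R(\beta+t(\beta'-\beta))$. This subderivative is bounded by $4B$, so the sum is at least $\tilde R(\beta')-\tilde R(\beta)-8B/N$.

Repeat the argument in the opposite direction. With probability at least $1-(N+1)(2D+1)\tau$,
$$|\tilde R_w(\beta')-\tilde R_w(\beta)-\tilde R(\beta')+\tilde R(\beta)|\le8B/N+14BDN\tau.$$

The anchors contribute constants to both $\tilde R$ and $\tilde R_w$ on $W_0$, whatever labels and weights they receive. Delete them and divide the remaining weights by $\theta$.

Every $h\in\mathrm{Lin}_B$, with coefficient vector $v\in\mathbb R^{d+1}$, equals $h_\beta$ for
$$\beta=(v_+,v_-)+\frac{2B-\|v\|_1}{D}\mathbf 1\in W_0,$$
where $v_\pm$ are the positive and negative parts of $v$. Taking $N=\lceil16B/(\theta\epsilon)\rceil$, and then $\tau$ polynomially small, gives risk preservation. □

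### G. Proof of Theorem III.7

(i) If $\ell_o$ is linear, use Proposition III.4. Its weights sum to 1, so the true and the weighted ridge minimizers both have norm at most $\sqrt{\ell(0)/\epsilon}$. Uniform convergence on that ball suffices.

Suppose $\ell_o$ is not linear. If $\ell_e$ were constant, the convex function $\ell$ would be affine, and $\ell_o$ would be linear. So $\ell_e$ is not constant. Choose $B$ as in Appendix E. Lemmas III.6 and III.2 and Theorem III.1 make $\ell_o\circ\mathrm{Lin}_B$ agnostically learnable, which Appendix E rules out.

(ii) For the hinge loss, $\ell_e$ is not constant on $[-2,2]$. Lemmas III.6 and III.2 therefore give a balancer for $\ell_o\circ\mathrm{Lin}_2$. For $|u|\le1$, direct calculation shows that
$$\ell_o(1+u)-\ell_o(1)-\ell_o(u)=\tfrac12\max(u,0).$$

Given $k\le d$ literals $l_1,\dots,l_k$ with values $\pm1$, let $u=(\sum_il_i-k+1)/(2d)\in\mathrm{Lin}_1$. On $\{\pm1\}^d$, the indicator of their conjunction is $2d\max(u,0)$. It is thus a combination of three members of $\ell_o\circ\mathrm{Lin}_2$ with coefficients $\pm4d$.

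Condition (3) is linear in $f$, so we obtain a balancer for $\pm1$-valued conjunctions. By Theorem III.1 they are agnostically learnable. Kearns, Schapire and Sellie [16] proved that distribution-free polynomial-time agnostic learning of conjunctions implies polynomial-time PAC learning of polynomial-size DNF.

For a single ridge objective, draw $x\sim p_+$ and $x'\sim p$, and fix a subderivative $\ell'$. The vector
$$\pi\big(\ell'(\beta\cdot x)+\ell'(-\beta\cdot x)\big)x-\ell'(-\beta\cdot x')\,x'$$
has norm at most $3\sqrt d$, and its mean is a subgradient of the convex function $R$ at $\beta$. Projected stochastic subgradient descent [20, Ch. 14] on the ball of radius $\epsilon^{-1/2}$ reaches expected excess objective $\epsilon^2$ in polynomial time. Markov's inequality completes the proof. □

### H. Proof of Theorem III.8

Only necessity needs proof. Choose $B$ as in Appendix E. The first argument of Appendix B shows that a generative invariant preprocessor is risk preserving. We convert it into an ordinary risk preserving preprocessor for inputs in $\{\pm1\}^d$. Lemma III.2, Theorem III.1 and Appendix E then give a contradiction.

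*Step 1: encoding.* One-way functions yield a stateless signature scheme that polynomial-size circuits cannot forge under chosen-message attack [19]. Generate keys with security parameter $\Gamma\ge\max(d,1/\epsilon)$. Encode each input $x$ as a point of $\{\pm1\}^D$, with $D=\mathrm{poly}(\Gamma)$. This point lists $x$, a signature of $x$, and all wire values of the verification circuit. Given the keys, the encodings form a PU instance. Call its marginal $\tilde p$.

Write the circuit with AND and NOT gates. For bits $a,b,c\in\{0,1\}$, the polynomials $ab-2(a+b)c+3c$ and $(a+c-1)^2$ vanish when $c=ab$ and $c=1-a$, respectively, and are at least 1 otherwise. Sum these penalties over the gates, add a penalty for a rejecting output, pass to $\pm1$ variables, and make the result multilinear.

This gives a quadratic polynomial $G$ that vanishes on valid encodings and is at least 1 on all other vertices. By multilinearity, $G\ge0$ on $[-1,1]^D$. Let $L=\mathrm{poly}(D)$, with $L\ge1$, bound its Lipschitz constant in $\ell_1$, and put
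$$q(v)=G(v)+L\sum_j(1-v_j^2).$$
If $\bar v$ is a nearest vertex to $v$, then
$$\|v-\bar v\|_1\le q(v),\qquad G(\bar v)\le q(v).\tag{11}$$

*Step 2: the output has small penalty.* Run the generative preprocessor at accuracy $\epsilon_0$. It returns points $v_i$ with total weights $m_i=w_i^++w_i^-$. For a function $\psi$, put $Z(\psi)=\sum_im_i\psi(v_i)-\tilde p\psi$. Let $E$ be the event $\sum_im_i\le2$.

By (8), $|Z(1)|=O(\epsilon_0)$ with probability $1-O(\epsilon_0)$. In particular, $E$ has probability $1-O(\epsilon_0)$. The pairs $(h,0)$ and $(-h,0)$ then give
$$\mathbb E\big[\mathbf 1_E|Z(\ell_e\circ h)|\big]=O(\epsilon_0)\qquad(h\in\mathrm{Lin}_B).\tag{12}$$

Convolve $\ell_e$ with a narrow, smooth, even kernel to obtain $\bar\ell$. For some $B'<B$, the function $\bar\ell$ is even and non-constant on $[-B',B']$, with the kernel's radius less than $B-B'$. Hence there are $t_0,t_1\in[-B',B']$ with $\bar\ell'(t_0)\ne0$ and $\bar\ell''(t_1)\ne0$.

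By Fubini's theorem, (12) also holds for the functions $\bar\ell(t_i+\zeta\,a\cdot v)$, when $\|a\|_1\le2$ and $|\zeta|$ is small. A first difference at $t_0$ and a second difference at $t_1$ express $a\cdot v$ and $(a\cdot v)^2$ through such functions. The coefficients are $O(\zeta^{-2})$ and the uniform error is $O(\zeta)$.

Take $\zeta=\epsilon_0^{1/3}$ and use polarization. Then $\mathbb E[\mathbf 1_E|Z(\psi)|]=O(\epsilon_0^{1/3})$ for every monomial $\psi$ of degree at most two. Since $\tilde pq=0$,
$$\mathbb E\Big[\mathbf 1_E\sum_im_iq(v_i)\Big]\le\mathrm{poly}(D)\,\epsilon_0^{1/3}.\tag{13}$$

*Step 3: decoding.* Discard each $v_i$ with $q(v_i)\ge1$. For every other point, (11) shows that $\bar v_i$ contains a validly signed message. Except with probability negligible in $\Gamma$, all these messages are among the inputs. Otherwise, fixing the worst inputs as advice would give a polynomial-size forger. Move the two weights of $v_i$ to the corresponding input.

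Let $h\in\mathrm{Lin}_B$ depend only on the first $d$ coordinates. By (11), discarding and moving change $R_w(h)$ by at most $(\ell(0)+B)\sum_im_iq(v_i)$. By (13) and Markov's inequality, a choice $\epsilon_0=1/\mathrm{poly}(\Gamma)$ makes all errors and failure probabilities $O(1/\Gamma)$. Taking $\Gamma$ to be a large constant multiple of $\max(d,1/\epsilon)$ gives risk preservation. □

### I. Proof of Corollary III.9

Call the two input distributions $Q_+$ and $Q_-$. Then $\pi p_+-(1-\pi)p_-=aQ_+-bQ_-$, where
$$a=\frac{\pi(1-\theta_2)+(1-\pi)\theta_2}{\theta_1-\theta_2}>0,\qquad b=\frac{\pi(1-\theta_1)+(1-\pi)\theta_1}{\theta_1-\theta_2}>0,$$
$$a+b-1=\frac{2\pi(1-\theta_1)+2(1-\pi)\theta_2}{\theta_1-\theta_2}>0.$$

*Sufficiency.* In case (a), use the weights $a/n$ and $b/n$. In case (b), $p$ is a known mixture of $Q_+$ and $Q_-$. Thus $\Lambda(\psi)=aQ_+\psi-bQ_-\psi-p(g\psi)$ is again a constant multiple of a correlation that we can sample, and Appendix C applies.

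*Necessity.* For a small enough constant $\kappa$, every pair $Q_\pm$ in Definition 3 arises from valid distributions
$$p_+=\frac{(1-\theta_2)Q_+-(1-\theta_1)Q_-}{\theta_1-\theta_2},\qquad p_-=\frac{\theta_1Q_--\theta_2Q_+}{\theta_1-\theta_2}.$$
As in Appendix B, we obtain weights $s'$ with $\sum_i|s_i'|\le1+\kappa$ that estimate $aQ_+-bQ_-$.

If $a\ge b$, let $s=s'/a$ and subtract $(1-b/a)/n$ on the second block. These weights estimate $Q_+-Q_-$. Their total absolute value is at most $(1+\kappa+a-b)/a$, which is at most $2-\kappa$ for small $\kappa$ because $a+b>1$. The case $b>a$ is symmetric. Theorem III.1 now applies. □
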